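# Worst-case line flows under transient frequency control with persistent disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transient frequency controllers preserve stability by staying off inside a dead band and opposing the frequency deviation outside it. This paper asks how large line flows can become under this constraint when the power injections never settle. For linearized swing dynamics with positive inertia and damping, we show that bounded injections give bounded flows, with a gain independent of the controller and of the dead band. With local parameters in fixed ranges, the gain is at most exponential in the number of buses, and it is polynomial if every bus is overdamped. For every damping ratio below one, we construct fully actuated chains whose worst-case gain is exponential when the dead band is narrow enough, although their uncontrolled gain is at most linear. A dead band of half-width $\delta$ restores polynomial growth, at the price of a term $P^2/\delta$ for injections of size $P$, and the exponent 2 cannot be lowered. A regional receding horizon controller generates the amplifying trajectories when it has one-bus regions, wide frequency limits, and adversarial forecasts. With sinusoidal flows and a narrow enough dead band, an exponentially small fluctuation can cause a pole slip on a weak line.

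## I. Introduction

A controller that keeps bus frequencies within safe limits should not endanger the rest of the network. The regional receding horizon design of Zhang and Cortés [1] addresses this with a pointwise stability constraint. Each input vanishes while the local frequency is inside a dead band, and otherwise has the sign opposite to the frequency deviation. Such an input can only remove energy, so the network converges whatever forecasts the controller receives, provided the injections eventually become constant. Renewable generation and fluctuating loads never become constant, and they keep supplying energy. A controller that brakes a bus may then prevent the energy stored in the lines from being released. This leads us to ask whether the stability constraint keeps line flows bounded under persistent disturbances, and how large the flows can be.

*Literature review:* The convergence results of [1] assume eventually constant injections, and those of its extension to sinusoidal flows [2] assume constant ones. Barrier-based designs [3], [4] concentrate on frequency containment. For a passive linear system in feedback with a sector nonlinearity, [5] proves input-to-state stability under growth conditions on the nonlinearity. The inputs considered here may be zero at large frequency deviations and unbounded at small ones. In structural control, dissipative actuators are commonly regarded as unable to destabilize a structure in the bounded-input bounded-output sense [6]. Our results make this precise for the swing equations and show that the constant can be exponentially large.

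The closest mathematical results concern projections applied in arbitrary order. Orbits of relaxed projections onto finitely many affine subspaces of a Euclidean space are bounded [7], [8]. Recent work extends this to polyhedra [9] and to perturbed iterations [10], and [11] proves finite length of orbits for linear subspaces under a regularity condition. These results do not cover a system in which several buses move at once and carry momentum. Our overdamped analysis borrows the coordinates of [12] and the potential used in [13] for meeting times of random walks.

*Statement of contribution:* We bound the largest line flow over all inputs that obey the stability constraint and all injections of size at most $P$. For the linearized model we prove the following, where growth rates in the number of buses $n$ refer to local parameters in fixed ranges.

1. The flow is at most $C^nP$, for every dead band.
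2. It is at most $\mathrm{poly}(n)P$ if every bus is overdamped.
3. It is at most $\mathrm{poly}(n)(P+P^2/\delta)$ for a dead band of half-width $\delta$.
4. For every damping ratio below one, there are fully actuated chains on which it is at least $cP\min\{g^{(n-1)/2},(P/\delta)^\alpha\}$ for $\delta\le cP$. Here $g>1$, and $\alpha\to1$ as the damping ratio tends to zero.

Thus the exponential growth in 1, the damping threshold in 2, and the exponent in 3 are all sharp. We then show that the controller of [1], with one-bus regions and wide frequency limits, produces the trajectories in 4 for suitable forecasts. Finally, we adapt the construction to sinusoidal flows. The lower bounds are worst-case statements, and we do not show that they occur under exact forecasts.

## II. Preliminaries

*1) Notation:* We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_i$ for the $i$th unit vector, $\mathbf 1$ for the vector of ones, and $a_+=\max\{a,0\}$. Subscripts $\min$, $\max$, and $\Sigma$ denote the minimum, maximum, and sum of a parameter over buses or lines.

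*2) Algebraic graph theory:* Consider a connected graph with vertex set $\mathcal I$ of size $n\ge2$, incidence matrix $D$, and edge weights $b_{ij}>0$ collected in the diagonal matrix $Y_b$. Its Laplacian is $L=D^TY_bD$, and $d_i=[L]_{ii}$. The largest effective resistance is
$$R\triangleq\max_{i,k}(\mathbf e_i-\mathbf e_k)^TL^\dagger(\mathbf e_i-\mathbf e_k).$$
It satisfies $1/d_{\min}\le R\le (n-1)/b_{\min}$ and $(\theta_i-\theta_k)^2\le R\,\theta^TL\theta$.

The normalized Laplacian $\mathcal L$ has entries $[L]_{ij}/\sqrt{d_id_j}$, unit diagonal, and spectrum in $[0,2]$. Its proper principal submatrices are positive definite. By the matrix-tree theorem, those of order $n-1$ have determinant at least $(b_{\min}/d_{\max})^{n-1}$.

## III. Problem statement

This section presents the model and the worst-case quantity under study.

### A. Power network model

We measure all variables from the equilibrium associated with a nominal injection. The linearized dynamics of [1] are then
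$$\dot\theta=\omega,\qquad M\dot\omega=-E\omega-L\theta+p+u,\qquad f=Y_bD\theta. \tag{1}$$
Here $\theta,\omega,f$ are the angles, frequencies, and line flows, and $M,E$ are diagonal with positive entries. The injection $p$ is measurable and the input $u$ is locally integrable. For $x=(\theta,\omega)$, let
$$\|x\|_H^2\triangleq\theta^TL\theta+\omega^TM\omega,$$
so that $|f_{ij}|\le\sqrt{b_{ij}}\,\|x\|_H$. For each bus, define
$$\tau_i\triangleq M_i/E_i,\qquad \nu_i\triangleq\sqrt{d_i/M_i},\qquad \zeta_i\triangleq E_i/(2\sqrt{M_id_i}).$$
The number $\zeta_i$ is the damping ratio of bus $i$ when its neighbors are held fixed. The bus is *overdamped* if $\zeta_i\ge1$.

For $\delta\ge0$, a trajectory and its input are *$\delta$-admissible* if
$$\omega_i(t)u_i(t)\le-\delta|u_i(t)|\quad\text{for all } i \text{ and almost all } t. \tag{2}$$
The stability constraint [1, Lemma IV.1] implies (2), with $\delta$ the least distance from the synchronized frequency to the thresholds. The two are equivalent when that frequency is zero, the thresholds are $\pm\delta$, and every bus has a controller. We interpret $\delta=\infty$ as $u\equiv0$.

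### B. Analysis goal

Our goal is to estimate
$$\mathcal F(P,\delta)\triangleq\sup\|f(t)\|_\infty.$$
The supremum runs over $t\ge0$ and all $\delta$-admissible trajectories with $x(0)=0$ and $\|p(\cdot)\|\le P$. The function $\mathcal F$ is nonincreasing in $\delta$, and $\mathcal F(aP,a\delta)=a\mathcal F(P,\delta)$ for $a>0$. Upper bounds on $\mathcal F$ apply to every controller placement, regional partition, and forecast.

## IV. Upper bounds on line flows

We first treat arbitrary networks with no dead band. We then identify two ways of obtaining polynomial bounds.

### A. Arbitrary networks

Use the coordinates $z_i=\sqrt{d_i}\,\theta_i$ and $v_i=\sqrt{M_i}\,\omega_i$, and let $y=-\mathcal Lz$. Then $\|x\|_H^2=z^T\mathcal Lz+\|v\|^2$, and (1) becomes
$$\dot z_i=\nu_iv_i,\qquad \dot v_i=\nu_i(y_i-2\zeta_iv_i+\tilde p_i+\tilde u_i), \tag{3}$$
with $\tilde p_i=p_i/\sqrt{d_i}$ and $\tilde u_i=u_i/\sqrt{d_i}$. The usual cross term between angle and frequency is of no use here, because $u$ is unbounded. We use a correction whose derivative in $v_i$ vanishes at $v_i=0$:
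$$W(x)\triangleq\tfrac12\|x\|_H^2-\eta\sum_i\psi(v_i,y_i),\qquad \psi(a,b)\triangleq\int_0^a\operatorname{sgn}(b)\min\{|s|,|b|\}\,ds,$$
$$\eta\triangleq\tfrac18\min\Big\{1,\ \min_i(\zeta_i\nu_i)/\nu_{\max}\Big\}.$$
Write $\nabla_iW=(\partial_{z_i}W,\partial_{v_i}W)$.

**Lemma IV.1** *(Modified energy).* The function $W$ is continuously differentiable and has the following properties.

(i) $W(x+\xi)\ge W(x)+\nabla W(x)^T\xi+\frac14\|\xi\|_H^2$, and $\frac14\|x\|_H^2\le W(x)\le\frac34\|x\|_H^2$.

(ii) $\partial_{v_i}W$ lies between $(1-\eta)v_i$ and $(1+\eta)v_i$.

(iii) For any $e\in\mathbb R^n$ and any $\tilde u$ with $v_i\tilde u_i\le0$ for all $i$,
$$\sum_i\nu_i\big[v_i\partial_{z_i}W+(y_i-2\zeta_iv_i+e_i+\tilde u_i)\partial_{v_i}W\big]\le\sum_i\nu_i|v_i|\big[(1+\eta)|e_i|-\eta\|\nabla_iW\|\big].$$

*Proof.* The partial derivatives of $\psi$ are
$$\psi_a=\operatorname{sgn}(b)\min\{|a|,|b|\},\qquad \psi_b=\operatorname{sgn}(a)(|a|-|b|)_+.$$
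They are continuous and piecewise linear, with Jacobian of norm at most 2. Hence the first-order Taylor remainder of $\eta\sum_i\psi$ is at most
$$\eta(\|\xi_v\|^2+\|\mathcal L\xi_z\|^2)\le2\eta\|\xi\|_H^2\le\tfrac14\|\xi\|_H^2$$
in absolute value. This gives (i). Property (ii) follows from $\partial_{v_i}W=v_i-\eta\psi_a(v_i,y_i)$.

For (iii), write $\partial_{z_i}W=-y_i+\eta h_i$, where $h$ is $\mathcal L$ applied to the vector with entries $\psi_b(v_i,y_i)$. Then $\|h\|\le2\|v\|$. We have
$$|y_i|\min\{|v_i|,|y_i|\}\ge|y_i||v_i|-v_i^2/4,\qquad \|\nabla_iW\|\le|y_i|+\eta|h_i|+(1+\eta)|v_i|.$$
Therefore
$$\begin{aligned}v_i\partial_{z_i}W+y_i\partial_{v_i}W&=\eta v_ih_i-\eta|y_i|\min\{|v_i|,|y_i|\}\\&\le\eta|v_i|\big[-\|\nabla_iW\|+(1+\eta)|h_i|+(\tfrac54+\eta)|v_i|\big].\end{aligned}$$
Weighted by $\nu_i$ and summed, the last two terms contribute at most $4\eta\nu_{\max}\|v\|^2$. By (ii), the damping terms contribute at most $-14\eta\nu_{\max}\|v\|^2$. Also by (ii), $\tilde u_i\partial_{v_i}W\le0$ and $e_i\partial_{v_i}W\le(1+\eta)|e_i||v_i|$. ∎

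By (iii), a moving bus can increase $W$ only when $\|\nabla_iW\|$ is small. The next proof removes such buses by minimizing $W$ over their states. Its hierarchy of constants plays the role of the induction on dimension in [8].

**Theorem IV.2** *(Bounded injections give bounded flows).* Every $0$-admissible trajectory of (1) with $\|p(\cdot)\|\le P$ satisfies, for all $t\ge0$,
$$\|x(t)\|_H\le\sqrt3\,\|x(0)\|_H+\frac{2P}{\sqrt{d_{\min}}}\Big(\frac4\eta\Big)^n\Big(\frac{d_{\max}}{b_{\min}}\Big)^{(n-1)/2}.$$

*Proof.* For $S\subsetneq\mathcal I$, let $x^S$ minimize $W$ over the states of the buses in $S$, with all other coordinates equal to those of $x$. Put $W_S(x)=W(x^S)$. By Lemma IV.1(i), the minimizer is unique, $W_S$ is continuously differentiable, and $\nabla W_S(x)=\nabla W(x^S)$. For $i\in S$ we have $\nabla_iW(x^S)=0$, and hence $v_i^S=0$ by Lemma IV.1(ii). Set $W_{\mathcal I}=0$.

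Let $\Delta_S$ be the principal minor of $\mathcal L$ indexed by $S\subsetneq\mathcal I$, with $\Delta_\emptyset=1$. Set $\Delta_{\mathcal I}=(b_{\min}/d_{\max})^{n-1}$. For $j\notin S$, the ratio $\Delta_{S\cup\{j\}}/\Delta_S$ lies in $(0,1]$. With $K=4/\eta$, define
$$c_S\triangleq\frac{P^2K^{2|S|}}{d_{\min}\Delta_S},\qquad \Psi(x)\triangleq\max_{S\subseteq\mathcal I}\{W_S(x)+c_S\}.$$
We claim that $\Psi$ is nonincreasing along the trajectory. For almost every $t$, its derivative equals that of $W_S$ for any maximizing $S$. The case $S=\mathcal I$ is trivial, so fix a maximizing $S\ne\mathcal I$ and a bus $j\notin S$.

First compare $S$ with $\emptyset$. This gives $W(x)-W(x^S)\le c_S$, so $\|x-x^S\|_H\le2\sqrt{c_S}$ by Lemma IV.1(i). Let $y^S=-\mathcal Lz^S$. Since $[\mathcal L]_{jj}=1$, the Cauchy–Schwarz inequality gives $|y_j-y^S_j|\le2\sqrt{c_S}$. Hence $e_j\triangleq y_j-y_j^S+\tilde p_j$ satisfies
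$$|e_j|\le3\sqrt{c_S}. \tag{4}$$

Next compare $S$ with $S'=S\cup\{j\}$, and write $s=\Delta_{S'}/\Delta_S$. Maximality gives
$$W_S-W_{S'}\ge c_{S'}-c_S\ge(K^2-1)c_S/s.$$
For $\xi$ supported on $S'$, Lemma IV.1(i) gives
$$W(x^S+\xi)\ge W_S+\nabla_jW(x^S)^T\xi_j+\tfrac14\|\xi\|_H^2.$$
If $S'\ne\mathcal I$, then $s$ is the Schur complement at $j$, so $\|\xi\|_H^2\ge s\|\xi_j\|^2$. If $S'=\mathcal I$, invariance of $W$ under a common shift of the angles gives $\partial_{z_j}W(x^S)=0$, and $\|\xi\|_H^2\ge s\,\xi_{v_j}^2$. In both cases $W_S-W_{S'}\le\|\nabla_jW(x^S)\|^2/s$. Thus
$$\eta\|\nabla_jW(x^S)\|\ge\sqrt{16-\eta^2}\,\sqrt{c_S}\ge3(1+\eta)\sqrt{c_S}. \tag{5}$$

By (3), the derivative of $W_S$ is the left side of Lemma IV.1(iii) evaluated at $x^S$, where the buses in $S$ contribute zero. By (4) and (5), it is nonpositive. This proves the claim, and so
$$\tfrac14\|x(t)\|_H^2\le\Psi(x(t))\le\Psi(x(0))\le\tfrac34\|x(0)\|_H^2+c_{\mathcal I}.\qquad∎$$

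### B. Overdamped or frequency-limited buses

The exponential factor disappears when no bus can overshoot appreciably.

**Theorem IV.3** *(Polynomial bound without overshoot).* Consider a $0$-admissible trajectory with $x(0)=0$ and $\|p(\cdot)\|\le P$. Suppose that $\bar P>0$ satisfies
$$P+\tfrac12E_i(\zeta_i^{-2}-1)_+|\omega_i(t)|\le\bar P\quad\text{for all } i,t.$$
Then $|\theta_i(t)-\theta_k(t)|\le4nR\bar P$ for all $i,k,t$. In particular, if every bus is overdamped, then $\mathcal F(P,0)\le4nb_{\max}RP$.

*Proof.* Define the symmetric function
$$h(i,k)\triangleq\bar P\sum_{l\in\mathcal I}\big[3R-(\mathbf e_i-\mathbf e_l)^TL^\dagger(\mathbf e_k-\mathbf e_l)\big].$$
Its values lie in $[2nR\bar P,4nR\bar P]$, and $Lh(\cdot,k)=\bar P(\mathbf 1-n\mathbf e_k)$. Let
$$\bar a_i=\theta_i+2\tau_i(\omega_i)_+,\qquad \underline a_i=\theta_i-2\tau_i(-\omega_i)_+.$$
Almost everywhere on $\{\omega_i\le0\}$ we have $\dot{\bar a}_i\le0$. On $\{\omega_i>0\}$, we use $u_i\le0$, $\theta_j\le\bar a_j$, and $2d_i\tau_i=E_i/(2\zeta_i^2)$ to get
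$$\tfrac12E_i\dot{\bar a}_i\le-[L\bar a]_i+(2d_i\tau_i-\tfrac12E_i)\omega_i+P\le-[L\bar a]_i+\bar P. \tag{6}$$
Symmetric statements hold for $\underline a_i$.

Let $\Psi=\max_{i,k}\{\bar a_i-\underline a_k-h(i,k)\}$, which is initially negative. It suffices to prove $\dot\Psi\le0$ almost everywhere on $\{\Psi>0\}$. At a maximizing pair, $\bar a_j-\bar a_i\le h(j,k)-h(i,k)$ for every $j$. Hence $[L\bar a]_i\ge[Lh(\cdot,k)]_i$.

If $i\ne k$, then (6) gives $\dot{\bar a}_i\le0$, and symmetrically $\dot{\underline a}_k\ge0$.

If $i=k$, then $2\tau_i|\omega_i|>h(i,i)$. By symmetry assume $\omega_i>0$, so that $\dot{\underline a}_i=\omega_i$. Then
$$\tfrac12E_i(\dot{\bar a}_i-\dot{\underline a}_i)\le n\bar P-\tfrac12E_i\omega_i\le(n+1)\bar P-2d_i\tau_i\omega_i\le(n+1)\bar P-d_ih(i,i).$$
The last expression is nonpositive because $d_iR\ge1$. ∎

Large amplification therefore requires an underdamped bus whose frequency is allowed to swing widely.

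### C. Positive dead band

With a dead band, holding a large flow dissipates power. We quantify this using a power of the energy plus a cross term, a standard device in input-to-state stability analysis; compare [5].

**Theorem IV.4** *(Quadratic bound with a dead band).* Let $\delta\in(0,\infty]$, $P>0$, and $\Pi=P/\sqrt{E_{\min}}$. Every $\delta$-admissible trajectory with $x(0)=0$ and $\|p(\cdot)\|\le P$ on $[0,t]$ satisfies
$$\|x(t)\|_H\le\frac{2\sqrt R\,\Pi^2}{\delta}+\big(2\sqrt{RE_\Sigma}+6\sqrt{\tau_{\max}}\big)\Pi.$$

*Proof.* Put $\kappa=\sqrt{E_\Sigma}+2\sqrt{\tau_{\max}/R}$, and define $\delta'$ by $1/\delta'=1/\delta+\kappa/\Pi$. Then $\delta'\le\delta$ and $\kappa\le\Pi/\delta'$. With $r=\|x\|_H$ and $s^2=\omega^TE\omega$,
$$\tfrac{d}{dt}\tfrac12r^2\le-s^2+s\Pi-\delta'\|u\|_1. \tag{7}$$
Let $\vartheta$ be $\theta$ minus its $M$-weighted mean, and let $Z=\omega^TM\vartheta$. Since $\|\vartheta\|_\infty^2\le R\,\theta^TL\theta$, we have $|Z|\le\frac12\sqrt{\tau_{\max}E_\Sigma R}\,r^2$ and
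$$\begin{aligned}\dot Z&\le2\omega^TM\omega-r^2+\sqrt R\,r\big(\sqrt{E_\Sigma}(s+\Pi)+\|u\|_1\big)\\&\le-r^2+\sqrt R\,r\big(\kappa(s+\Pi)+\|u\|_1\big).\end{aligned}$$
For $\Psi=\sqrt R\,r^3/(3\delta')+Z$, the terms in $\|u\|_1$ cancel:
$$\dot\Psi\le r\Big[\frac{\sqrt R}{\delta'}(-s^2+2s\Pi+\Pi^2)-r\Big]\le r(r_0-r),\qquad r_0\triangleq\frac{2\sqrt R\,\Pi^2}{\delta'}.$$
Moreover, $3\delta'\Psi/\sqrt R$ lies between $r^3-ar^2$ and $r^3+ar^2$, where $a=\frac32\sqrt{\tau_{\max}}\,\Pi$.

If $r(t)>r_0$, comparison with the last earlier time at which $r=r_0$ gives $r^3-ar^2\le r_0^3+ar_0^2$. This implies $r\le r_0+a$. Substituting the value of $\delta'$ completes the proof. ∎

## V. Flow amplification on a chain

Here we show that the preceding bounds reflect a real mechanism. A bus driven through a weak line can swing until the flow on an adjacent strong line exceeds the driving flow. Braking stores that larger flow, which then drives the next bus, much as in a cascade of boost converters.

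### A. The chain and its elementary moves

Fix $\zeta\in(0,1)$ and define
$$t_0=\frac{\pi}{\sqrt{1-\zeta^2}},\quad \rho=e^{-\zeta t_0},\quad \lambda=\rho^3,\quad g=\frac1{1-\lambda},\quad \epsilon=\frac{\rho^2(1-\rho)}{1+\rho^2}.$$
Then
$$(1-\epsilon)(1+\rho^2)=1+\lambda,\qquad 2\epsilon\le1-\lambda. \tag{8}$$

The chain $\mathcal C_\ell$ has buses $0,\dots,2\ell$, all with $M_i=1$ and $E_i=2\zeta$. Stage $k\in\{1,\dots,\ell\}$ consists of a weak and a strong line, with susceptances $\epsilon$ and $1-\epsilon$ and flows
$$w_k=\epsilon(\theta_{2k-2}-\theta_{2k-1}),\qquad s_k=(1-\epsilon)(\theta_{2k-1}-\theta_{2k}).$$
Interior buses have $d_i=1$, and every bus has $\zeta_i\ge\zeta$. We use an injection only at bus $0$, and inputs only at the other buses.

Let $\phi$ solve $\ddot\phi+2\zeta\dot\phi+\phi=1/(1+\rho)$ with $\phi(0)=\dot\phi(0)=0$. It increases on $[0,t_0]$, with $\phi(t_0)=1$ and $\dot\phi(t_0)=0$. Starting from $\omega=0$, *moving bus $i$ by $\Delta$* means changing $\theta_i$ by $\Delta\phi(t)$ over $[0,t_0]$ while all other angles stay constant. Equation (1) determines the required $p_0$ and $u_1,\dots,u_{2\ell}$. Every flow is monotone during a move, and the move ends with $\omega=0$.

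**Lemma V.1** *(Admissible moves).* Moving bus $0$ is $0$-admissible. For an interior bus $i$, let $r=-[L\theta]_i$ at the start of the move. If $\Delta$ lies between $0$ and $(1+\rho^2)r$, then the move is $0$-admissible and
$$\frac{\rho-\rho^2}{1+\rho}|r|\le|u_i|\le|r|.$$
In both cases $|p_0|\le|w_1|+|\Delta|$, and the term $|\Delta|$ is absent unless bus $0$ moves.

*Proof.* Buses that do not move have $\omega_j=0$, so (2) does not restrict their inputs. A moving interior bus needs
$$u_i=\Delta(\ddot\phi+2\zeta\dot\phi)-(r-\Delta\phi)=\frac{\Delta}{1+\rho}-r.$$
Its sign is opposite to that of $\omega_i=\Delta\dot\phi$, and it obeys the stated bounds. Bus $0$ needs $p_0=w_1+\Delta(1/(1+\rho)-\phi)$ when it moves, and $p_0=w_1$ otherwise. ∎

### B. Pumping the chain

Define
$$\bar w_k=g^{k-1},\qquad \bar s_k=(1+\lambda/2)g^k,\qquad J=1+\lceil\epsilon^{-1}\ln(6/\lambda)\rceil,$$
so that $(1-\epsilon)^{J-1}\le\lambda/6$. Call a state *regular* if $\omega=0$, $|w_k|\le\bar w_k$, and $|s_k|\le\bar s_k$ for all $k$.

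**Proposition V.2** *(Reachable flows).* For every $k\le\ell$, either sign, and every regular initial state, the following hold.

(A$_k$) At most $(2J)^{2k-2}$ moves of buses $0,\dots,2k-2$ achieve $w_k=\pm\bar w_k$.

(B$_k$) At most $(2J)^{2k-1}$ moves of buses $0,\dots,2k-1$ achieve $s_k=\pm\bar s_k$.

All moves satisfy the hypotheses of Lemma V.1, end at regular states, and use $|p_0|\le3/\epsilon$. Each move of bus $2j-1$ or $2j$, with $j\ge1$, has $|r|\ge\frac\lambda2g^{j-1}$.

*Proof.* For (A$_1$), move bus $0$ by $(\pm1-w_1)/\epsilon$. We proceed by induction.

*(A$_k$) implies (B$_k$).* Perform $J$ rounds with alternating signs, ending with the desired sign. We describe a positive round; a negative round is its mirror image. If $s_k>0$, do nothing. Otherwise use (A$_k$) to set $w_k=\bar w_k$, which leaves $s_k$ unchanged. At bus $2k-1$ we now have $r=\bar w_k-s_k\ge g^{k-1}$. Move this bus by
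$$\Delta=\min\Big\{(1+\rho^2)r,\ \frac{\bar s_k-s_k}{1-\epsilon}\Big\}.$$
By (8), the new strong-line flow is
$$s_k'=\min\{(1+\lambda)\bar w_k+\lambda|s_k|,\ \bar s_k\}>0. \tag{9}$$
Also by (8),
$$\frac{\epsilon\,\bar s_k}{1-\epsilon}\le\frac{\epsilon}{1-\epsilon}\cdot\frac{1+\lambda}{1-\lambda}\,\bar w_k\le\bar w_k.$$
Hence $0\le\epsilon\Delta\le2\bar w_k$, and the new state is regular.

Each round leaves $s_k$ with the sign of that round, so (9) applies in every round after the first. The map $a\mapsto(1+\lambda)\bar w_k+\lambda a$ has fixed point $(1+\lambda)g^k=\bar s_k+\frac\lambda2g^k$. If the cap in (9) were never reached, the final distance from $|s_k|$ to this fixed point would be at most $2\lambda^{J-1}g^k\le\frac\lambda3g^k$. This contradicts $|s_k|\le\bar s_k$. So the cap is reached, and (9) preserves it afterwards.

*(B$_k$) implies (A$_{k+1}$).* Take the positive sign, and repeat the following while $w_{k+1}<\bar w_{k+1}$. Use (B$_k$) to set $s_k=\bar s_k$, which leaves $w_{k+1}$ unchanged. At bus $2k$ we have $r=\bar s_k-w_{k+1}\ge\frac\lambda2g^k$. Move this bus by
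$$\Delta=\min\{r,\ (\bar w_{k+1}-w_{k+1})/\epsilon\}.$$
The new weak-line flow lies in $[w_{k+1},\bar w_{k+1}]$ and the new strong-line flow lies in $[w_{k+1},\bar s_k]$. So the state is regular.

Unless the target is reached, the gap $\bar s_k-w_{k+1}$ is multiplied by $1-\epsilon$. It starts below $3g^k$, and the target corresponds to the gap $\frac\lambda2g^k$. Thus $J$ repetitions suffice.

In both implications, a bound $B\ge1$ on the number of moves becomes $J(B+1)\le2JB$. ∎

We now pass to a positive dead band. Let $Q=4J^2/g$ and $\alpha=\ln g/\ln Q$. Since $J\ge1/\epsilon\ge2g$, we have $\alpha\in(0,1)$.

**Theorem V.3** *(Exponential amplification).* For each $\zeta\in(0,1)$ there is $c>0$ such that, for all $\ell\ge1$, $P>0$, and $0\le\delta\le cP$, the chain $\mathcal C_\ell$ satisfies
$$\mathcal F(P,\delta)\ge cP\min\{g^\ell,(P/\delta)^\alpha\}.$$
Moreover, $\alpha\to1$ as $\zeta\to0$.

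*Proof.* By scaling, take $P=3/\epsilon$. Let $(x^*,u^*)$ be the trajectory given by (B$_k$) from $x=0$. For $\delta=0$, take $k=\ell$.

Suppose $\delta>0$. The trajectory lasts at most $t_0(2J)^{2k}$. Only the first $k$ stages carry flow, so
$$\|u^*\|_1\le2\sum_{j\le k}(\bar w_j+\bar s_j)\le5g^k/\lambda.$$
Apply the same injection together with the feedback
$$u_i=u_i^*(t)\,\chi\big(-\operatorname{sgn}(u^*_i(t))\,\omega_i/\delta\big),\qquad \chi(a)=\min\{1,(a-2)_+\}. \tag{10}$$
This feedback is Lipschitz in $\omega$ and $2\delta$-admissible, hence $\delta$-admissible.

If $u_i^*>0$ and $u_i\ne u_i^*$, then $\omega_i^*\le0$, $\omega_i>-3\delta$, and $0\le u_i<u_i^*$. Together with the symmetric case, this gives
$$(u_i-u_i^*)(\omega_i-\omega_i^*)\le3\delta|u_i^*|. \tag{11}$$
The energy identity for $x-x^*$ now yields
$$\|x-x^*\|_H^2\le30\,\delta\,t_0(2J)^{2k}g^k/\lambda.$$
This is at most $g^{2k}/4$ whenever $Q^k\le\lambda/(120t_0\delta)$, and in that case the final flow satisfies $s_k\ge g^k/2$.

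For $c$ small, $k=1$ meets this condition. The largest $k\le\ell$ that meets it satisfies
$$g^k\ge\min\{g^\ell,\ g^{-1}(\lambda/(120t_0\delta))^\alpha\},$$
which proves the bound. Finally, as $\zeta\to0$ we have $g\to\infty$ and $\epsilon g\to1/6$. Hence $Q/g$ stays between positive constants, and $\alpha\to1$. ∎

**Corollary V.4** *(Sharpness of the upper bounds).*

(i) For fixed $\zeta\in(0,1)$ and $n=2\ell+1\to\infty$, the chains satisfy $\ln(\mathcal F(P,0)/P)=\Theta(n)$, whereas $\mathcal F(P,\infty)/P=O(n)$.

(ii) The condition $\zeta_i\ge1$ for a polynomial gain cannot be weakened to $\zeta_i\ge\zeta$ for any $\zeta<1$.

(iii) For each $\alpha'\in[0,1)$, there is $\zeta$ for which no bound $\mathcal F(P,\delta)\le Cn^aP(1+P/\delta)^{\alpha'}$ holds for all $\ell,P,\delta$.

*Proof.* Part (i) combines Theorems IV.2, IV.4, and V.3, and (ii) follows from it. For (iii), choose $\zeta$ with $\alpha>\alpha'$, set $P/\delta=g^{\ell/\alpha}$, and let $\ell\to\infty$. ∎

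## VI. From admissible inputs to receding horizon feedback and sinusoidal flows

So far the input has been any signal obeying (2), and the model has been linear. We examine these two choices in turn.

### A. Realization by the regional controller

Consider the distributed controller of [1] on $\mathcal C_\ell$. Let every bus be its own region, with thresholds $\pm\delta$, $\delta>0$, and frequency limits $\pm\bar\omega$. At time $t$, bus $i$ freezes its line inflow at $q=-[L\theta(t)]_i$ and predicts $N$ steps of length $T$:
$$\hat\omega(k+1)=\hat\omega(k)+T(v(k)+\hat u(k)),\qquad v(k)=q+\hat p(k)-2\zeta\hat\omega(k),$$
with $\hat\omega(0)=\omega_i(t)$. The only requirement in [1] on the forecast values is $\hat p(0)=p_i(t)$.

A reference trajectory is generated by
$$\hat u(k)=\min\Big\{0,\ \gamma\,\frac{\bar\omega-\hat\omega(k)}{\hat\omega(k)-\delta}-v(k)\Big\}\quad\text{if }\hat\omega(k)>\delta,$$
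by the mirror rule if $\hat\omega(k)<-\delta$, and by $\hat u(k)=0$ otherwise. Here $\gamma>0$. The controller minimizes $\sum_k\hat u(k)^2$ subject to $|\hat\omega(k)|\le\bar\omega$ and the following constraints, and applies $\hat u(0)$:

- Where the reference is at least $\delta$, it imposes $\hat\omega(k)\ge\delta$ and $\hat u(k)\le0$.
- Where the reference is at most $-\delta$, it imposes the mirror constraints.
- Elsewhere, it imposes $\hat u(k)=0$.

**Proposition VI.1** *(Forecasts can select the input).* Consider a $2\delta$-admissible trajectory on a compact interval, with bounded $p$ and $u$, and let $\bar\omega>\max\{\delta,\sup_t\|\omega(t)\|_\infty\}$. For all sufficiently small $T$ and every $N\ge2$, there are forecasts with $\hat p(0)=p_i(t)$ for which the reference is feasible and the controller outputs $u(t)$ for almost every $t$. In particular, this applies to the trajectories generated by (10).

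*Proof.* Fix $i$ and $t$, and abbreviate $\omega=\omega_i(t)$ and $u=u_i(t)$. Under the input $u$ or the reference input, $\hat\omega(1)=\omega+O(T)$ uniformly in $t$.

Suppose $u=0$. Let $\omega^+=\omega+Tv(0)$, and choose $q+\hat p(k)=2\zeta\omega^+$ for $k\ge1$. Zero input then gives $\hat\omega(k)=\omega^+$ for $k\ge1$. If the first reference input is zero, the reference is this same trajectory. If it is negative, then $\omega^+\ge\omega>\delta$, and the reference is nondecreasing and stays in $[\omega,\omega^+]$. The positive case is symmetric. In all cases zero input is feasible, hence optimal.

Suppose $u<0$, so that $\omega\ge2\delta$; the case $u>0$ is symmetric. With $a=1-2\zeta T$, consider the input sequence $(u,u/a,0,\dots,0)$. Choose $\hat p(1)$ so that this sequence gives $\hat\omega(2)=\bar\omega$, and choose $q+\hat p(k)=2\zeta\bar\omega$ for $k\ge2$.

For small $T$, the reference at step 1 lies in $[3\delta/2,\bar\omega)$. From then on it has $v(k)\ge0$, and its increments lie between $0$ and $2T\gamma(\bar\omega-\hat\omega(k))/\delta$. It therefore stays in $[3\delta/2,\bar\omega]$, and both the reference and the chosen sequence are feasible.

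Every feasible sequence satisfies $\hat\omega(2)\le\bar\omega$, that is,
$$a\hat u(0)+\hat u(1)\le au+u/a.$$
The chosen sequence is the unique point of least norm in this half-space. ∎

These forecasts have errors of order $1/T$, which the hypotheses of [1] allow. Any flow guarantee for that controller better than Theorem V.3 must therefore use further information, such as forecast accuracy or tight frequency limits.

### B. Loss of synchronism

Replace $L\theta$ in (1) by $D^TY_b\sin(D\theta)$, as in [2], with zero nominal injection and $x(0)=0$. Extend $\mathcal C_\ell$ by a bus $2\ell+1$ with the same inertia and damping, attached to bus $2\ell$ by a line of susceptance $b'$.

**Proposition VI.2** *(Pole slip from exponentially small injections).* For each $\zeta\in(0,1)$ there are $b',c,C>0$ such that the following hold for every $\ell\ge1$.

(i) For some $\delta>0$ depending on $\ell$, there are an injection at bus $0$ with $|p_0|\le Cg^{-\ell}$ and a $\delta$-admissible input for which $\theta_{2\ell}-\theta_{2\ell+1}$ exceeds $2\pi$.

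(ii) If $u\equiv0$ and $\|p(\cdot)\|\le cn^{-3/2}$, then all line angles stay below $1$ in absolute value.

*Proof.* Implicit constants depend only on $\zeta$.

(i) Scale the angle trajectories of Proposition V.2 by $\mu g^{-\ell}$, for a small $\mu>0$, and keep bus $2\ell+1$ fixed. Let $w_k,s_k,\bar s_k$ denote the scaled linear quantities. Choose $p_0$ and $u$ so that the sinusoidal model follows the same angles. Then $|p_0|=O(g^{-\ell})$.

When bus $2j-1$ or $2j$ moves, its adjacent line angles are $O(\mu g^{j-\ell})$. Its input therefore differs from the linear one by $O(\mu^3g^{j-\ell})$. By Lemma V.1 and Proposition V.2, the linear input has magnitude at least a constant times $\mu g^{j-\ell}$. So the signs agree for $\mu$ small, uniformly in $\ell$.

Set $b'=\mu/4$. Alternate (B$_\ell$), with positive sign, with a move of bus $2\ell$ by $\Delta=\bar s_\ell/2\ge\mu/2$. This move keeps $s_\ell\in[0,\bar s_\ell]$ and needs the input
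$$u_{2\ell}=\Delta\Big(\frac1{1+\rho}-\epsilon\phi\Big)-\bar s_\ell+b'\sin(\theta_{2\ell}-\theta_{2\ell+1})+O(\mu^3)\le-\frac\mu4+O(\mu^3)<0.$$
It is therefore $0$-admissible. Finitely many repetitions bring the last line angle above $3\pi$.

Now apply (10) to this trajectory. By (11) and Grönwall's inequality, the resulting trajectory converges to it uniformly as $\delta\to0$.

(ii) The sinusoidal model is (1) with an additional injection $D^TY_b(D\theta-\sin D\theta)$, whose norm is $O(\|x\|_H^3)$. By Theorem IV.4 with $\delta=\infty$, the continuous function $m(t)=\sup_{[0,t]}\|x\|_H$ satisfies $m\le C'n(P+m^3)$ for some constant $C'$. Take $P=cn^{-3/2}$ with $8C'^3c^2<1$. Then $m$ cannot reach $2C'nP=2C'c/\sqrt n$. Line angles are at most $m/\sqrt{b_{\min}}$, so the claim follows for $c$ small. ∎

## VII. Numerical illustration

We evaluate the bounds on a chain of 39 buses ($\ell=19$) with $\zeta=0.05$. Here $\epsilon\approx0.0614$, $g\approx2.66$, and $R\approx330$.

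Without control, Theorem IV.4 shows that no flow exceeds $290P$. With admissible inputs and no dead band, Proposition V.2 produces the flow $\epsilon\bar s_\ell P/3>3\times10^6P$.

The bounds also show what such a flow requires. By Theorem IV.4, it is impossible unless $\delta<1.3\times10^{-4}P$. The energy balance gives $\|x(t)\|_H^2\le\Pi^2t/2$, so it takes more than $10^{12}$ time units to build. The amplification is a slow accumulation, which a simulation of a single transient would not reveal.

## VIII. Conclusions

We have shown that, in the linearized model, the sign constraint used in transient frequency control keeps line flows bounded under bounded persistent injections. The worst-case gain is polynomial in the network size when all buses are overdamped, and it can be exponential for any smaller damping ratio. The dead band, which [1] uses to tolerate an unknown synchronized frequency, has a second role: it limits the amplification to a polynomial factor in the network size times $1+P/\delta$. The power of $P/\delta$ cannot be reduced. It remains open whether exponential amplification can occur under the receding horizon controller with exact forecasts, and which meshed networks admit it.
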